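# Tight Limits of Deep State Space Models: Function Composition at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step reasoning requires a sequence model to compose functions given in its prompt, and State Space Models (SSMs) are known to need large states for this. We determine the cost, up to constant factors, for every fixed number $L$ of layers and every fixed number $K\ge L$ of functions. For domain size $n$, state dimension $d$ and precision $p$, the least sufficient value of $d^2p$ is $\Theta(n\log^{(r)}n)$, where $\log^{(r)}$ is the $r$-fold logarithm and $r=r(L,K)$ is explicit. Below this value, the success probability tends to zero. In particular, the $n\log n$ bound known for one layer holds for $L$ layers if and only if $K\ge L(L+3)/2-1$. For growing depth, we prove $d^2p=\Omega(n/L^2)$ already for $L$ functions, improving the previous $\Omega(n/L^3)$ for $L+3$ functions. We also show that just below size $n\log n$, a two-layer SSM needs $\Theta(\sqrt K)$ Chain-of-Thought steps.

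## 1 Introduction

State Space Models such as S4 and Mamba (Gu et al., 2022; Gu & Dao, 2023) replace attention by a recurrence that is affine in a hidden state. This makes them efficient on long inputs, but it restricts how they combine facts. Function composition is the standard test of this restriction (Peng et al., 2024). The prompt lists an element $a$ and the tables of $f_1,\dots,f_K:[n]\to[n]$, and the model must return $f_K(\cdots f_1(a)\cdots)$. An unrestricted streaming algorithm does this with $O(\log n)$ bits.

Zubić et al. (2025) proved that one SSM layer needs $(d^2+d)p\ge n\log n$ to compose two functions. They conjectured that constant depth does not make iterated composition easy. The strongest multi-layer result we know is due to Zubić et al. (2026): $L$ layers need $d^2p=\Omega(n/L^3)$ for $L+3$ functions, while $d^2p=O(\log n)$ suffices for $L-1$ functions. This leaves open where hardness begins, how it depends on depth, and whether the full $n\log n$ bound holds for deep models.

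We answer these questions with three contributions.

1. **Hardness begins at $K=L$.** For all $n$ and $L$, composing $L$ functions with $L$ layers requires $d^2p=\Omega(n/L^2)$. Thus one extra layer separates hard from easy. The bound is optimal up to a logarithmic factor for $L\le\sqrt n$ (Theorem 1).
2. **Matching bounds for all fixed $L$ and $K$.** Our main result is that the optimal $d^2p$ is $\Theta(n\log^{(r)}n)$ for an explicit $r=r(L,K)$ (Theorem 2). For diagonal SSMs, the same statement holds for the state size $dp$.
3. **A tight bound for Chain of Thought (CoT).** If $d^2p=o(n\log n)$, more than $\sqrt K/L$ steps are necessary, even when each step rereads the prompt. Two layers with $d^2p=O(n\log\log n)$ need only $\lceil\sqrt{2K}\rceil$ steps (Theorem 3).

For example, four layers compose three functions with $O(\log n)$ bits, and Theorem 2 gives all remaining cases:

| $K$ | 4, 5 | 6 | 7 to 12 | 13 or more |
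|---|---|---|---|---|
| optimal $d^2p$ | $\Theta(n\log^{(4)}n)$ | $\Theta(n\log^{(3)}n)$ | $\Theta(n\log\log n)$ | $\Theta(n\log n)$ |

The main new tool is a *rewinding* argument. The classical entropy method loses an exponential in every round, so it yields only iterated logarithms. We show that when a table lies between two poorly known parts of the chain, the most recent information about it can be discarded without changing the distribution of later values. Repeating this step along the chain undoes the exponential losses.

## 2 Background

We write $[n]=\{1,\dots,n\}$ and $v_+=\max(v,0)$. Logarithms are binary, $\log^{(0)}n=n$, and $\log^{(r+1)}n=\log\log^{(r)}n$. Asymptotic statements hold along any sequence $n\to\infty$. From Section 5 on, the numbers of layers, functions and CoT steps are fixed, and implicit constants may depend on them.

We use the multi-layer model of Zubić et al. (2026), which contains the layer of Zubić et al. (2025).

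**Definition 1 (SSM).** An $L$-layer SSM embeds its tokens as $y^0_t=\mathrm{emb}(x_t,t)$ and computes, for $\ell\in[L]$,
$$h^\ell_t=A^\ell_t h^\ell_{t-1}+B^\ell_t y^{\ell-1}_t\in\mathbb R^d,\qquad y^\ell_t=\mathrm{out}^\ell_t(h^\ell_t,y^{\ell-1}_t).$$
The initial states are fixed. The embedding and readouts are arbitrary, and $A^\ell_t,B^\ell_t$ are arbitrary functions of $(\ell,t,y^{\ell-1}_t)$. The answer is a function of the last output of layer $L$. The SSM has *precision* $p$ if, on all prompts, every state coordinate lies in a fixed set of at most $2^p$ reals. It is *diagonal* if all $A^\ell_t$ are diagonal.

**Definition 2 ($K$-composition).** The prompt consists of $a\in[n]$, then $f_i(1),\dots,f_i(n)$ for $i=1,\dots,K$, and then a fixed query token. The *pointers* are $z_0=a$ and $z_i=f_i(z_{i-1})$. The correct answer is $z_K$.

By *random functions* or *random permutations* we mean that $a,f_1,\dots,f_K$ are independent and uniform, with tables of the stated type. Lower bounds for these distributions extend to randomized models by fixing the coins.

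**Remark.** As in both earlier proofs, the recurrence is exact. Those proofs charge $p$ bits for each entry of a product of transition matrices, whereas we restrict only the states. Zubić et al. (2026) omit the query token. Our lower bounds also cover that encoding, with $n-1$ in place of $n$: restrict the problem to $[n-1]$ and set $f_i(n)=n$.

## 3 SSMs as Communication Protocols

Player $0$ holds $a$, and player $i\in[K]$ holds $f_i$. In each round of a *protocol*, all players simultaneously publish a message of $S$ bits. A message depends on its sender's input and on messages from earlier rounds. The answer is a function of the transcript. The protocol is *forward* if player $i$ never uses messages of players $j>i$.

A player's input is *consistent* with a transcript if it produces that player's recorded messages in response to the recorded history. A tuple of inputs produces a transcript exactly when each input is consistent with it.

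The following reduction is that of Zubić et al. (2026), adapted to our weaker assumption on precision.

**Lemma 1.** An $L$-layer SSM is simulated by an $L$-round forward protocol with $S=(d^2+d)p$. For a diagonal SSM, $S=2dp$ suffices.

*Proof.* Let $\eta_i^\ell$ be the state of layer $\ell$ just before the tokens of player $i$, and let $\eta^\ell_{K+1}$ be the state before the query. We maintain that after round $\ell$, the messages of the players before $i$ determine $\eta_i^1,\dots,\eta_i^\ell$.

At the start of round $\ell$, player $i$ can compute the inputs of layer $\ell$ on its own tokens. It therefore knows the affine map $\Psi$ that these tokens apply to the state, and $\eta^\ell_{i+1}=\Psi(\eta^\ell_i)$.

Let $\mathcal H$ be the set of values of $\eta^\ell_i$ as the inputs of players $0,\dots,i-1$ range over those consistent with the earlier rounds. Such a change of inputs preserves all earlier messages, and hence preserves $\Psi$. So every point of $\Psi(\mathcal H)$ is a state on some prompt and can be written with $dp$ bits.

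A fixed rule selects at most $d+1$ points of $\mathcal H$ that affinely span it, and player $i$ sends their images. These determine $\Psi$ on $\mathcal H$, so the invariant follows by induction on $i$. In the diagonal case, each coordinate of $\Psi$ is an affine function of one variable, and two values per coordinate suffice. Finally, $\eta^1_{K+1},\dots,\eta^L_{K+1}$ determine the answer. ∎

Now run any protocol on random functions or random permutations. Let $\Pi_\ell$ be the transcript of the first $\ell$ rounds. Define the random matrices and row vectors
$$P_i^\ell(x,y)=\Pr[f_i(x)=y\mid\Pi_\ell],\qquad \mu_j^\ell(y)=\Pr[z_j=y\mid\Pi_\ell].$$
For permutations, $P_i^\ell$ is doubly stochastic. Given $\Pi_\ell$, the inputs are independent and each is uniform on its consistent values. We use three basic properties.

- **(P1)** We have $\mu_j^\ell=\mu_{j-1}^\ell P_j^\ell$. Given $(\Pi_\ell,f_{j+1},\dots,f_K)$, the law of $z_j$ is $\mu_j^\ell$.
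- **(P2)** The matrix $P_i^\ell$ is determined by $(\Pi_{\ell-1},f_i)$. In a forward protocol, $\mu_j^\ell$ is determined by $(a,f_1,\dots,f_j)$.
- **(P3)** We have $I(f_i;\Pi_\ell)\le\ell S$. Indeed, the other inputs are independent of $f_i$, and together with the messages of player $i$ they determine $\Pi_\ell$.

We measure the concentration of a distribution $\rho$ on $[n]$ by its *excess* above a level $\Lambda\ge1$:
$$\mathrm{ex}_\Lambda(\rho)=\sum_y\big(\rho(y)-\Lambda/n\big)_+ .$$
The excess is convex and 1-Lipschitz in $\|\cdot\|_1$. The entrywise bound $\rho\le\Lambda/n+(\rho-\Lambda/n)_+$ shows that doubly stochastic matrices do not increase it. The same bound gives
$$\sum_x\rho(x)e(x)\le \mathrm{ex}_\Lambda(\rho)+\frac\Lambda n\sum_x e(x)\qquad\text{for all }e:[n]\to[0,1].\tag{1}$$
In particular, a $T$-round protocol satisfies
$$\Pr[\text{the answer is correct}]\le\Lambda/n+\mathbb E\,\mathrm{ex}_\Lambda(\mu_K^T).\tag{2}$$

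For a random stochastic matrix $M$, put $\overline{\mathrm{ex}}_\Lambda(M)=\mathbb E\,\frac1n\sum_x\mathrm{ex}_\Lambda(M(x,\cdot))$. Let $\Delta_\ell=\ell S/n$ for functions and $\Delta_\ell=\ell S/n+\log e$ for permutations. The next lemma is a version of the classical entropy step for pointer chasing (Nisan & Wigderson, 1993; Ponzio et al., 2001).

**Lemma 2.**

(a) For $\Lambda>1$, we have $\overline{\mathrm{ex}}_\Lambda(P_i^\ell)\le\Delta_\ell/\log\Lambda$.

(b) Let $\ell\ge1$, $j<j'$ and $M=P^\ell_{j+1}\cdots P^\ell_{j'}$. For all $\Lambda,\Lambda'\ge1$,
$$\mathbb E\,\mathrm{ex}_{\Lambda'}(\mu_{j'}^\ell)\le\mathbb E\,\mathrm{ex}_{\Lambda'}(M(z_j,\cdot))\le\mathbb E\,\mathrm{ex}_{\Lambda}(\mu_j^{\ell-1})+\Lambda\,\overline{\mathrm{ex}}_{\Lambda'}(M).$$

*Proof.* (a) The function $\varphi(v)=v\ln v-v+1$ is convex and nonnegative, and $\varphi'(\Lambda)=\ln\Lambda$. Hence $\varphi(v)\ge(v-\Lambda)_+\ln\Lambda$. Setting $v=n\rho(y)$ and averaging over $y$ gives
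$$\mathrm{ex}_\Lambda(\rho)\le\frac{\log n-H(\rho)}{\log\Lambda}.$$
By subadditivity of entropy, (P3) and $n!\ge(n/e)^n$,
$$\sum_x\big(\log n-H(f_i(x)\mid\Pi_\ell)\big)\le n\log n-H(f_i)+\ell S\le n\Delta_\ell .$$

(b) The first inequality follows from convexity, since $\mu^\ell_{j'}=\mu^\ell_jM$. By (P2), $M$ is determined by $(\Pi_{\ell-1},f_{j+1},\dots,f_K)$. Given these, $z_j$ has law $\mu_j^{\ell-1}$ by (P1). Apply (1) with $e(x)=\mathrm{ex}_{\Lambda'}(M(x,\cdot))$. ∎

## 4 Composing $L$ Functions Requires Large $L$-Layer Models

We first locate the point where composition becomes hard. All constants in this section are absolute.

**Theorem 1.** Let $n\ge2$ and $L\ge1$.

(a) An $L$-layer SSM solves $L$-composition on random functions with probability at most
$$\frac{2+L(L+1)(d^2+d)p}{n}.$$

(b) Some diagonal $L$-layer SSM with $d=4$ and $p=O((1+n/L^2)\log n)$ solves it with probability at least $2/3$.

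*Proof.* (a) Take the protocol of Lemma 1 and put $\varepsilon_\ell=\mathbb E\,\mathrm{ex}_2(\mu_\ell^\ell)$. Then $\varepsilon_0=0$. Lemma 2 with $\Lambda=\Lambda'=2$ gives $\varepsilon_\ell\le\varepsilon_{\ell-1}+2\ell S/n$. Thus $\varepsilon_L\le L(L+1)S/n$, and (2) gives the claim.

(b) We use the round-skipping idea of Nisan & Wigderson (1993). Each readout appends the state to the layer's input, so later layers see all earlier states at the current position. A constant coordinate in the embedding lets $B^\ell_ty^{\ell-1}_t$ be any desired function of $y^{\ell-1}_t$.

Let $q=\lceil4n/L^2\rceil$. In layer $k$, each table writes its entries with indices in $((k-1)q,kq]$ into one coordinate, as digits in base $n+1$. Odd and even tables use different coordinates. A table clears its coordinate at its first token by a zero diagonal entry. Thus, after layer $k$, the first $kq$ entries of $f_i$ are visible throughout table $i+1$, or at the query if $i=L$.

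The third coordinate of layer $k$ stores $z_{k-1}$. For $k=1$ it is written by the token $a$. For $k>1$ it is written by entry $z_{k-2}$ of table $k-1$. The fourth coordinate of layer $k$ stores $z_k$, provided that table $k$ can infer $z_{k-1}$ from the earlier layers.

Suppose $z_{i-1}\le iq$ for some $i\in[L]$. After layer $i$, table $i+1$ (or the query) can infer $z_i$. The fourth coordinate then carries $z_{i+1},\dots,z_L$ through the remaining layers. Since $z_0,\dots,z_{L-1}$ are independent and uniform, the failure probability is at most
$$\prod_{i=1}^L(1-iq/n)_+\le e^{-qL^2/(2n)}\le e^{-2}<1/3.\qquad∎$$

Appending identity tables extends part (a) to every $K\ge L$. So worst-case error $1/3$ forces $d^2p=\Omega(n/L^2)$ for all such $K$. Since $L+1$ layers compose $L$ functions with $O(\log n)$ bits (Zubić et al., 2026), consecutive depths are separated.

## 5 Longer Compositions Require Larger Models

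For fixed depth, Theorem 1 leaves a factor of $\log n$ undetermined. This factor depends on $K$ through the following thresholds.

**Definition 3 (Thresholds).** Fix $r\ge1$. Set $\kappa_{-1}(\ell)=\infty$ for all $\ell\ge0$, and $\kappa_g(0)=0$ for $0\le g\le r$. For $\ell\ge1$, put $\tau=\kappa_{r-1}(\ell-1)+1$ and define, for $0\le g\le r$,
$$\kappa_g(\ell)=\begin{cases}\tau&\text{if }\kappa_{g-1}(\ell-1)<\tau,\\ \tau+1+\big|\{0\le k<\ell:\ \kappa_{g-1}(k)>\tau\}\big|&\text{otherwise.}\end{cases}\tag{3}$$
In particular, $\kappa_r(\ell)=\tau$. We write $K_r(L)=\kappa_r(L)$.

Informally, $z_\tau$ is the first pointer that is still unknown after $\ell$ rounds. The other $\kappa_g(\ell)$ record how far partial knowledge of various strengths extends beyond it. The first thresholds are:

| $L$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $K_1(L)$ | 1 | 4 | 8 | 13 | 19 | 26 |
| $K_2(L)$ | 1 | 2 | 5 | 7 | 10 | 13 |
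| $K_3(L)$ | 1 | 2 | 3 | 6 | 7 | 10 |
| $K_4(L)$ | 1 | 2 | 3 | 4 | 7 | 8 |

For $r=1$, the recursion gives $\kappa_1(1)=1$ and $\kappa_1(\ell+1)=\kappa_1(\ell)+\ell+2$ for $\ell\ge1$. Hence
$$K_1(L)=L(L+3)/2-1.$$
For general $r$, induction on $\ell$ gives $\kappa_g(\ell)=\ell$ for $\ell\le g\le r$, and $\kappa_{\ell-1}(\ell)\ge\ell+2$ for $1\le\ell\le r$. Also $\kappa_r(\ell+1)\ge\kappa_r(\ell)+1$. Therefore $K_r(L)=L$ for $r\ge L$, and $K_r(L)\ge L+2$ for $r<L$.

**Theorem 2 (Main theorem).** Fix $1\le L\le K$, and let $r=r(L,K)$ be the least positive integer with $K\ge K_r(L)$.

(a) An $L$-layer SSM with $d^2p=o(n\log^{(r)}n)$ solves $K$-composition on random permutations with probability $o(1)$. For diagonal SSMs, this holds whenever $dp=o(n\log^{(r)}n)$.

(b) Some $L$-layer SSM with $d=1$ and $p=O(n\log^{(r)}n)$ solves $K$-composition on all prompts. For large $n$ and every $p\ge3\log n$, so does a diagonal $L$-layer SSM with $d=O(1+(n\log^{(r)}n)/p)$.

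Thus the optimal $d^2p$ is $\Theta(n\log^{(L)}n)$ for $K\in\{L,L+1\}$. It is $\Theta(n\log n)$ exactly when $K\ge L(L+3)/2-1$.

We prove (a) here and (b) in Section 6. For the rest of this section, the inputs are random permutations and $\theta=(\log n)/\sqrt n$. We first make the entries of each table nearly pairwise independent, using the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

**Lemma 3.** For large $n$, the messages of any protocol can be extended by $\lceil\sqrt n\log n\rceil$ bits so that, for all $i\ge1$ and $k\ge0$,
$$\frac1{n^2}\sum_{x,x'}I\big(f_i(x);f_i(x')\mid\Pi_k\big)\le\theta.\tag{4}$$
A forward protocol remains forward.

*Proof.* For $k=0$, the left side is at most $(\log n)/n+\log\frac n{n-1}\le\theta$.

In round $k\ge1$, player $i$ first computes its original message. Let $\mathcal F$ be the set of permutations consistent with this message and with its earlier extended messages. For $f$ uniform on $\mathcal F$ and $J\subseteq[n]$, put
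$$\Phi(J)=\frac1n\sum_xH\big(f(x)\mid f|_J\big)\in[0,\log n].$$
If the average of $I(f(x);f(x')\mid f|_J)$ over all pairs exceeds $\theta$, then adding some $x'$ to $J$ lowers $\Phi$ by more than $\theta$. Starting from the empty set, we therefore reach a set $J$ of size at most $\sqrt n$ for which the average is at most $\theta$.

Choose $J$ by a fixed rule from $\mathcal F$, and let the player append $f_i|_J$. Given $\Pi_k$, the table is uniform on $\mathcal F$ conditioned on these values, which proves (4). In a forward protocol, $\mathcal F$ does not depend on messages of later players. ∎

The next lemma shows that recent information about a table is invisible between two factors with small entries, provided that those factors were formed without it.

**Lemma 4.** Assume (4), and let $k\le\ell$. Let the row vector $u$ and the $n\times n$ matrix $Q$ have entries in $[0,\Lambda/n]$. Suppose both are determined by $\Pi_k$ and the inputs other than $f_i$. Then
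$$\mathbb E\,\big\|u(P_i^\ell-P_i^k)Q\big\|_1\le\Lambda^2\theta^{1/4}.$$

*Proof.* Let $Z$ denote the inputs other than $f_i$, and set $X_y=\sum_xu(x)Q(f_i(x),y)$. By conditional independence of the inputs,
$$\mathbb E[X_y\mid\Pi_k,Z]=(uP_i^kQ)(y),\qquad\mathbb E[X_y\mid\Pi_\ell,Z]=(uP_i^\ell Q)(y).$$
Condition on $Z$ and on $\Pi_k=\pi$, which fixes $u$ and $Q$. By Pinsker's inequality, the covariance of $Q(f_i(x),y)$ and $Q(f_i(x'),y)$ is at most
$$(\Lambda/n)^2\sqrt{I(f_i(x);f_i(x')\mid\Pi_k=\pi)}.$$
Sum over $x,x'$ with weights $u(x)u(x')\le(\Lambda/n)^2$, and take expectations. By (4) and concavity of the square root,
$$\mathbb E\big(X_y-(uP_i^kQ)(y)\big)^2\le(\Lambda/n)^4\,n^2\sqrt\theta .$$
Jensen's inequality now gives
$$\mathbb E\big|(uP_i^\ell Q)(y)-(uP_i^kQ)(y)\big|\le\mathbb E\big|X_y-(uP_i^kQ)(y)\big|\le\Lambda^2\theta^{1/4}/n.$$
Summing over $y$ finishes the proof. ∎

**Lemma 5 (Rewinding).** Consider a forward protocol satisfying (4). For $1\le i<K$, $0\le k<\ell$ and $\Lambda\ge1$,
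$$\tfrac12\,\mathbb E\big\|\mu_i^\ell P_{i+1}^{k+1}-\mu_{i-1}^\ell P_i^kP_{i+1}^{k+1}\big\|_1\le\mathbb E\,\mathrm{ex}_\Lambda(\mu_{i-1}^\ell)+\mathbb E\,\mathrm{ex}_\Lambda\big(P_{i+1}^{k+1}(z_i,\cdot)\big)+\Lambda^2\theta^{1/4}.$$

*Proof.* Put $\alpha=\mu_{i-1}^\ell P_i^\ell P_{i+1}^{k+1}$ and $\beta=\mu_{i-1}^\ell P_i^kP_{i+1}^{k+1}$. These are the two distributions on the left. Take the entrywise minima
$$u=\min(\mu_{i-1}^\ell,\Lambda/n),\qquad Q=\min(P_{i+1}^{k+1},\Lambda/n).$$
By (P2), they satisfy the hypothesis of Lemma 4. Put $\alpha'=uP_i^\ell Q\le\alpha$ and $\beta'=uP_i^kQ\le\beta$. Then
$$\tfrac12\|\alpha-\beta\|_1=\sum_y(\alpha(y)-\beta(y))_+\le\|\alpha-\alpha'\|_1+\|\alpha'-\beta'\|_1 .$$
Lemma 4 bounds the expectation of the last term. The mass removed by the two truncations satisfies
$$\|\alpha-\alpha'\|_1\le\mathrm{ex}_\Lambda(\mu_{i-1}^\ell)+\sum_x\mu_i^\ell(x)\,\mathrm{ex}_\Lambda\big(P_{i+1}^{k+1}(x,\cdot)\big).$$
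Since $\Pi_\ell$ determines $P_{i+1}^{k+1}$, the sum has expectation $\mathbb E\,\mathrm{ex}_\Lambda(P_{i+1}^{k+1}(z_i,\cdot))$. ∎

*Proof of Theorem 2(a).* Lemmas 1 and 3 give an $L$-round forward protocol that satisfies (4) and has $\Delta_L=o(\log^{(r)}n)$. Set
$$s=\sqrt{\Delta_L\log^{(r)}n},\qquad\Lambda_0=1,\qquad\Lambda_{g+1}=2^{s\Lambda_g}.$$
Then $s\to\infty$, $\Delta_L=o(s)$ and $s=o(\log^{(r)}n)$. If $g<r$ and $s\Lambda_g=o(\log^{(r-g)}n)$, then both $\Lambda_{g+1}$ and $s$ are $(\log^{(r-g-1)}n)^{o(1)}$. By induction, $\Lambda_r=n^{o(1)}$. In particular, $\Lambda_r^2\theta^{1/4}=o(1)$.

Call the pointer $z_j$ *$g$-flat at time $\ell$* if $\mathbb E\,\mathrm{ex}_{\Lambda_g}(\mu_j^\ell)=o(1)$. Call the table $f_i$ *$g$-flat at time $\ell$* if $\mathbb E\,\mathrm{ex}_{\Lambda_g}(P_i^\ell(z_{i-1},\cdot))=o(1)$. Two rules hold.

- **(F1)** A pointer stays flat if $g$ or $j$ increases, or if $\ell$ decreases. For $j$, use double stochasticity. For $\ell$, use convexity and $\mu_j^{\ell-1}=\mathbb E[\mu_j^\ell\mid\Pi_{\ell-1}]$.
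- **(F2)** If $z_{i-1}$ is $(g-1)$-flat at time $\ell-1$, then $f_i$ and $z_i$ are $g$-flat at time $\ell$. This is Lemma 2, because $\Lambda_{g-1}\Delta_\ell/\log\Lambda_g=\Delta_\ell/s=o(1)$.

We prove by strong induction on $\ell\le L$ that, for $0\le g\le r$,
$$z_j\text{ is $g$-flat at time }\ell\quad\text{whenever }\kappa_g(\ell)\le j\le K.\tag{5}$$
At time $0$, all pointers are uniform. Let $\ell\ge1$ and $\tau=\kappa_r(\ell)$. By (F1), it suffices to treat $j=\kappa_g(\ell)\le K$.

In the first case of (3), $z_{\tau-1}$ is $(g-1)$-flat at time $\ell-1$, and (F2) gives (5).

In the second case, write $j=\tau+1+c$, where $c$ is the cardinality in (3). Put $k=\ell-c$.

*Step 1: $f_{\tau+1}$ is $g$-flat at time $k$.* This is trivial if $k=0$. If $k\ge1$, then $c<\ell$, so $g\ge1$. By the definition of $c$, one of the $c+1$ integers $k'\in\{k-1,\dots,\ell-1\}$ has $\kappa_{g-1}(k')\le\tau$. By induction, $z_\tau$ is $(g-1)$-flat at time $k'$, and hence at time $k-1$. Now apply (F2).

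*Step 2: the errors in Lemma 5 vanish.* By induction, $z_{\tau-1}$ is $(r-1)$-flat at time $\ell-1$. By (F1) and (F2), every $z_i$ and $f_i$ with $i\ge\tau$ is $r$-flat at each of the times $1,\dots,\ell$. So for $\Lambda=\Lambda_r$ and $i\ge\tau+1$, the right side of Lemma 5 is $o(1)$.

*Step 3: rewinding.* For $0\le b\le c$, define
$$\nu_b=\mu^\ell_{\tau+b}\,P^{k+b}_{\tau+b+1}.$$
Note that $\nu_c=\mu_j^\ell$. Convexity and Step 1 give $\mathbb E\,\mathrm{ex}_{\Lambda_g}(\nu_0)=o(1)$. For $b<c$, apply Lemma 5 with $i=\tau+b+1$ and with $k+b$ in place of $k$. By Step 2,
$$\mathbb E\,\big\|\nu_{b+1}-\nu_bP^{k+b+1}_{\tau+b+2}\big\|_1=o(1).$$
The excess is 1-Lipschitz and does not increase under doubly stochastic matrices. Hence $\mathbb E\,\mathrm{ex}_{\Lambda_g}(\nu_b)=o(1)$ for every $b\le c$, which proves (5).

Since $K\ge\kappa_r(L)$, the pointer $z_K$ is $r$-flat at time $L$. By (2), the success probability is at most $\Lambda_r/n+o(1)=o(1)$. ∎

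The proof uses the architecture only through Lemma 1. It therefore applies to any causal model in which the effect of a block of tokens on each layer can be summarized in $S$ bits.

## 6 The Lower Bounds Are Attained

A player sees a whole table, whereas an SSM sees one entry at a time. We therefore need protocols whose messages can be accumulated entry by entry.

Call a forward protocol *additive with cost $S$* if player $0$ sends $a$ and every other message consists of $O(1)$ multisets with the following properties:

- Each multiset has at most $n$ elements and belongs to a fixed family of at most $2^S$ multisets.
- Each multiset of player $i$ is a sum over $x\in[n]$ of contributions determined by $(x,f_i(x))$ and the earlier-round messages of players $0,\dots,i-1$.

**Lemma 6.** An $L$-round additive protocol with cost $S$ is computed by an $L$-layer SSM with identity transitions, $d=1$ and $p=O(S+\log n)$. For large $n$, one may instead take any $p\ge3\log n$ and $d=O(1+S/p)$.

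*Proof.* Let $\mathcal V$ be one of the families. Give every possible element an independent uniform weight in $[|\mathcal V|^2]$. Two distinct multisets have equal total weight with probability at most $|\mathcal V|^{-2}$. So some choice of weights distinguishes all members of $\mathcal V$. Every partial sum is at most $n|\mathcal V|^2$.

The state of layer $\ell$ is one integer. It has a separate field of $O(S+\log n)$ bits for $a$ and for each multiset of round $\ell$. Each token adds the weights of its contributions to the appropriate fields.

As in Theorem 1(b), readouts append the state to their input, and a constant coordinate permits arbitrary increments. A token of table $i$ thus sees the completed fields of players $0,\dots,i-1$ in all earlier layers. These determine its contributions. The last output contains the whole transcript.

For the second statement, write each increment in base $2^{\lfloor p/2\rfloor}$ and sum each digit in its own coordinate. The sums stay below $2^p$, because there are $Kn+2\le2^{p/2}$ tokens. ∎

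The protocol below uses two kinds of messages. *Reports* shrink candidate sets as in Damm et al. (1998). *Relays* carry a partition through consecutive tables, an idea used by Zhang (2026) for permutations at cost $O(n\log\log n)$. We run both at all scales and for arbitrary functions.

**Lemma 7.** If $r\ge1$ and $K<K_r(L)$, then an $L$-round additive protocol with cost $O(n\log^{(r+1)}n)$ solves $K$-composition on all inputs.

*Proof.* Let $n$ be large. Put $\lambda_0=1$ and $\lambda_g=\log^{(r+1-g)}n$ for $1\le g\le r+1$. Put $n_g=\lceil n/\lambda_g\rceil$, so that $n_0=n$ and $n_{r+1}=1$. Define the label $\mathrm{lab}_g(x)=\lceil x/n_g\rceil$. It takes at most $\lceil\lambda_g\rceil$ values, each on at most $n_g$ points.

Let $C_j^\ell$ be the set of values of $z_j$ compatible with the messages of players $0,\dots,j$ in the first $\ell$ rounds. These sets can only shrink as $\ell$ grows.

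*The protocol.* Player $0$ sends $a$ in round $1$. In round $k$, player $i\ge1$ sets $C=C_{i-1}^{k-1}$. For every $g\in\{0,\dots,r\}$ with $|C|\le n_g$, it sends two multisets of *grade* $g$:

- the report $\{(x,\mathrm{lab}_{g+1}(f_i(x))):x\in C\}$;
- the new relay $\{(f_i(x),\mathrm{lab}_{g+1}(x)):x\in C\}$.

It also continues every relay that player $i-1$ sent in round $k-1$, replacing each pair $(x,w)$ by $(f_i(x),w)$. Unused slots hold the empty multiset. This protocol is additive.

*Cost.* A multiset of grade $g$ has at most $n_g$ elements, drawn from a universe of size $m=n\lceil\lambda_{g+1}\rceil$. The logarithm of the number of such multisets is
$$\log\binom{m+n_g}{n_g}\le n_g\log\big(e(1+m/n_g)\big)=O(n_g\log\lambda_{g+1}).$$
For $g=0$, this is $O(n\log^{(r+1)}n)$. For $g\ge1$, it is $O(n)$, because $\log\lambda_{g+1}=\lambda_g$.

*Correctness.* We prove by strong induction on $\ell$ that, for $-1\le g\le r$ and $0\le j\le K$,
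$$j<\kappa_g(\ell)\quad\Longrightarrow\quad|C_j^\ell|\le n_{g+1}.\tag{6}$$
This is trivial for $g=-1$, and otherwise vacuous for $\ell=0$. Let $\ell\ge1$, $g\ge0$ and $\tau=\kappa_r(\ell)$.

Every player $i$ with $1\le i<\tau$ has $i-1<\kappa_{r-1}(\ell-1)$. By induction, it sends a report of grade $r$ in round $\ell$, and such a report lists exact values. So $z_j$ is determined for all $j<\tau$.

Now let $\tau\le j<\kappa_g(\ell)$. The second case of (3) applies, so $\tau-1<\kappa_{g-1}(\ell-1)$. Player $\tau$ therefore sends a report of grade $g$ in round $\ell$. Together with $z_{\tau-1}$, it reveals $w=\mathrm{lab}_{g+1}(z_\tau)$. This settles $j=\tau$.

If $j>\tau$, then at least $j-\tau$ integers $k'\in\{0,\dots,\ell-1\}$ satisfy $\kappa_{g-1}(k')>\tau$. One of them is at most $k:=\ell-(j-\tau)$. By induction, $|C_\tau^k|\le n_g$, so player $\tau+1$ starts a relay of grade $g$ in round $k+1$. In round $\ell$, player $j$ sends this relay as
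$$\big\{\big(f_j\circ\cdots\circ f_{\tau+1}(x),\ \mathrm{lab}_{g+1}(x)\big):x\in C_\tau^k\big\}.$$
At most $n_{g+1}$ of these pairs have label $w$, and $(z_j,w)$ is one of them. This proves (6).

Taking $g=r$, $\ell=L$ and $j=K$ gives $|C_K^L|=1$. ∎

*Proof of Theorem 2(b).* If $r=1$, each player sends $\{(x,f_i(x)):x\in[n]\}$, at cost $O(n\log n)$. If $r>1$, minimality gives $K<K_{r-1}(L)$, and Lemma 7 gives cost $O(n\log^{(r)}n)$. In both cases, apply Lemma 6. ∎

## 7 About $\sqrt K$ Thought Steps Are Needed

Thoughts generated after the prompt depend only on the final states. As Zubić et al. (2026) observe, they cannot affect lower bounds of this kind. We therefore use the stronger form of CoT defined by Zubić et al. (2025), in which every step rereads the prompt.

**Definition 4 (SSM with CoT).** In step $k\in[R]$, the SSM reads the thoughts $\phi_1,\dots,\phi_{k-1}$ followed by the prompt. Its last output vector is $\phi_k$. The answer is a function of $\phi_R$, and the precision bound applies in every step.

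**Theorem 3.** Fix $L$, $R$ and $K$.

(a) If $K\ge(LR)^2$ and $d^2p=o(n\log n)$, then an $L$-layer SSM with $R$ CoT steps solves $K$-composition on random permutations with probability $o(1)$.

(b) Some two-layer SSM with $d=1$ and $p=O(n\log\log n)$ solves $K$-composition on all prompts in $\lceil\sqrt{2K}\rceil$ CoT steps.

Thoughts carry information from later tables to earlier ones, so the resulting protocol is not forward. Lemma 4 still applies, and we use it from both ends of a product.

*Proof.* (a) Apply the simulation of Lemma 1 to each step in turn. Each thought is determined by the transcript of its step and the preceding ones, so all players know it. This gives a protocol with $T=LR$ rounds and $S=o(n\log n)$. Extend it by Lemma 3, and set $\Lambda=n^{1/20}$. Then $\Lambda^2\theta^{1/4}=o(1)$ and $\Delta_T/\log\Lambda=o(1)$.

For matrices, put $\|M\|=\frac1n\sum_{x,y}|M(x,y)|$, and write $M\approx M'$ if $\mathbb E\|M-M'\|=o(1)$. This norm does not increase under multiplication, on either side, by a nonnegative matrix whose row and column sums are at most $1$. By Lemma 2(a), $P_i^k\approx\min(P_i^k,\Lambda/n)$.

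Let $k\le\ell$ and $k',k''\le k+1$. By (P2), Lemma 4 applies when $u$ is any row of the truncation of $P_{i-1}^{k'}$ and $Q$ is the truncation of $P_{i+1}^{k''}$. Hence
$$P_{i-1}^{k'}P_i^\ell P_{i+1}^{k''}\approx P_{i-1}^{k'}P_i^kP_{i+1}^{k''}.\tag{7}$$

Consider a product $M=P^\ell_{j+1}\cdots P^\ell_{j+2\ell+1}$. Using (7) on one factor at a time, lower all superscripts except the outermost two to $\ell-1$. Then lower all except the outermost four to $\ell-2$, and so on. After $\ell$ stages, the middle factor has superscript $0$, so it is the matrix $U$ with all entries $1/n$. The other factors are doubly stochastic, so the resulting product equals $U$. Thus $M\approx U$, which means $\overline{\mathrm{ex}}_1(M)=o(1)$.

Put $j_\ell=\ell^2+2\ell$, so that $j_\ell-j_{\ell-1}=2\ell+1$. Lemma 2(b) with both levels equal to $1$ gives, for $1\le\ell<T$,
$$\mathbb E\,\mathrm{ex}_1(\mu^\ell_{j_\ell})\le\mathbb E\,\mathrm{ex}_1(\mu^{\ell-1}_{j_{\ell-1}})+o(1).$$
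Since $\mu_0^0$ is uniform and $j_{T-1}=T^2-1$, we get $\mathbb E\,\mathrm{ex}_1(\mu^{T-1}_{T^2-1})=o(1)$. One more application of Lemma 2 gives $\mathbb E\,\mathrm{ex}_\Lambda(\mu^T_{T^2})=o(1)$. Double stochasticity extends this to $\mu_K^T$, and (2) gives the claim.

(b) For $R=\lceil\sqrt{2K}\rceil$, we have $K\le R^2/2<K_1(R)$. Lemma 7 gives an $R$-round additive protocol with cost $O(n\log\log n)$. We execute one round per step.

Each thought contains an integer that encodes the number of completed rounds and their transcript. The first layer stores the latest thought, using transition $0$ on thoughts and transition $1$ on the prompt. Every prompt token then sees the transcript and can infer its own position within the prompt. The second layer accumulates the next round as in Lemma 6, and its last readout produces the next thought. ∎

## 8 Related Work

**Composition in sequence models.** Peng et al. (2024) introduced the composition problem for one-layer Transformers, and Chen et al. (2024) proved bounds for multi-layer decoders. Zubić et al. (2025; 2026) are the closest predecessors of this paper. The SSM model, the forward protocols and the idea of summarizing a block by an affine map are theirs. Sanford et al. (2024) derive bounds for multi-layer recurrent networks from the streaming bound of Assadi & N (2021). There the tables arrive in reverse order, which makes the task hard even for unrestricted streaming. Merrill et al. (2024) give conditional limitations of SSMs through $\mathsf{TC}^0$.

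**Pointer chasing with about one round per function.** Nisan & Wigderson (1993), Yehudayoff (2020) and Mao et al. (2025) study the two-party problem when one round is missing. Theorem 1 follows Yehudayoff in choosing a measure whose errors add without a square-root loss. Damm et al. (1998) and Ponzio et al. (2001) proved matching iterated-logarithm bounds in that setting. The case $K=L$ of Theorem 2 is the analogue of their result and does not need rewinding.

**Pointer chasing with few rounds.** Radhakrishnan et al. (2026) proved an $\Omega(n\log n)$ bound for two parties and two rounds. Zhang (2026) gave $O(\sqrt K)$-round protocols for permutations with $O(Kn\log\log n)$ bits, and noted that no $\Omega(n\log n)$ bound for pointer chasing was known beyond two rounds. Our proofs give such a bound for every fixed number of simultaneous rounds when each table has its own player. They use the conditional independence of the tables, so they do not settle the two-party question.

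## 9 Conclusion

We have determined the cost of function composition for SSMs of every fixed depth. It jumps from logarithmic to superlinear at $K=L$, passes through iterated logarithms, and reaches $n\log n$ at exactly $K=L(L+3)/2-1$. From that point on, an $L$-layer SSM saves at most a constant factor over storing the entire prompt.

Our constructions are existence results in the generalized model, and they say nothing about learnability. They match the lower bounds for $d^2p$ in general and for $dp$ in the diagonal case. For dense transitions at logarithmic precision, the optimal dimension $d$ remains open.

## References

- S. Assadi and V. N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. STOC, 2021.
- L. Chen, B. Peng, and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- C. Damm, S. Jukna, and J. Sgall. Some bounds on multiparty communication complexity of pointer jumping. *Computational Complexity*, 1998.
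- A. Gu and T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.
- A. Gu, K. Goel, and C. Ré. Efficiently modeling long sequences with structured state spaces. ICLR, 2022.
- X. Mao, G. Yang, and J. Zhang. Gadgetless lifting beats round elimination: Improved lower bounds for pointer chasing. ITCS, 2025.
- W. Merrill, J. Petty, and A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
- A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- B. Peng, S. Narayanan, and C. Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.
- S. Ponzio, J. Radhakrishnan, and S. Venkatesh. The communication complexity of pointer chasing. *Journal of Computer and System Sciences*, 2001.
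- J. Radhakrishnan, C. Reddy, and R. Venkat. Optimal two-round communication lower bound for graph connectivity via pointer chasing. ITCS, 2026.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- C. Sanford, D. Hsu, and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. ICML, 2024.
- A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 2020.
- Z. Zhang. Settling nondeterministic communication complexity of graph connectivity. arXiv:2610.32346, 2026.
- N. Zubić, F. Soldà, A. Sulser, and D. Scaramuzza. Limits of deep learning: Sequence modeling through the lens of complexity theory. ICLR, 2025. arXiv:2405.16674.
- N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. *TMLR*, 2026. arXiv:2604.14501.
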